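# On the Complexity of Consensus Clustering with Small Input Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Consensus Clustering, one seeks a partition of minimum total Mirkin distance to $n$ given partitions. Dörnfelder, Guo, Komusiewicz, and Weller asked for the complexity of this problem when every input cluster has at most $s$ elements, for a constant $s$. We answer their question for all $n$ and $s$. For $s\le 3$, the problem can be solved in polynomial time, even if $n$ is part of the input. For $s=4$, it is NP-hard for $n=5$ and for every fixed $n\ge 7$, but polynomial-time solvable for all other $n$, including $n=6$. For $n=3$ and $n=6$, hardness begins at $s=5$, and for $n=4$ it begins at $s=6$. None of the hard cases has a PTAS unless P = NP.

*Keywords:* median partition, complexity dichotomy, hardness of approximation, weighted matching

## 1. Introduction

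Consensus Clustering is the task of summarizing several partitions of a set $S$ by a single one. The sets of a partition are its *clusters*. The *Mirkin distance* $\operatorname{dist}(C,C')$ counts the unordered pairs of elements that share a cluster in exactly one of the partitions $C$ and $C'$. For a multi-set $\mathcal C$ of partitions, put $\operatorname{dist}(C,\mathcal C):=\sum_{C'\in\mathcal C}\operatorname{dist}(C,C')$. We study the following restriction.

> $(n,s)$-Consensus Clustering
> **Input:** Partitions $\mathcal C=(C_1,\dots,C_n)$ of an $m$-element set $S$, all of whose clusters have at most $s$ elements, and an integer $t$.
> **Question:** Does some partition $C$ of $S$ satisfy $\operatorname{dist}(C,\mathcal C)\le t$?

The solution $C$ is not restricted. Statements about approximation refer to minimizing $\operatorname{dist}(C,\mathcal C)$.

The general problem is NP-hard [11, 14]. For $n\le 2$, every input partition is optimal, whereas Bonizzoni et al. [3] proved APX-hardness for $n=3$. Azgor et al. [2] recently gave a randomized $(1.21+\varepsilon)$-approximation.

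Dörnfelder et al. [6] investigated which parameters make the problem tractable. They obtained a search tree algorithm for the parameter $t/n$, and they showed that hardness persists when each input partition has at most two clusters. Chen et al. [4] strengthened the hardness result of [6] for the variant in which the solution also has at most two clusters. The effect of bounding the *size* of the input clusters was left open in [6, Section 5].

We settle this question completely. For $n\ge3$, define $s^*(n)$ as follows.

| $n$ | 3 | 4 | 5 | 6 | $\ge 7$ |
|---|---|---|---|---|---|
| $s^*(n)$ | 5 | 6 | 4 | 5 | 4 |

If $s\ge s^*(n)$, then $(n,s)$-Consensus Clustering is NP-hard and has no PTAS unless P = NP (Theorems 2 and 3). Under the same assumption, fixed-parameter tractability therefore fails even for the combined parameter $n+s$. These lower bounds are tight: if $s<s^*(n)$, then the problem is polynomial-time solvable (Theorem 1).

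For $s\le3$, the running time is polynomial in both $n$ and $m$. This case becomes NP-hard if six of the input partitions may contain clusters of size four.

The closest earlier result is that of Bonizzoni et al. [3], whose reduction, like our first one, starts from Independent Set in cubic graphs. We claim no priority for hardness at some unspecified constant cluster size. Our contribution is the exact threshold for every $n$. Hardness for $s=4$ cannot come from a construction with three partitions, since that case is tractable. Also, the usual way of increasing $n$, which adds $\{S\}$ and the partition into singletons, violates the size bound.

Komusiewicz and Uhlmann [10] studied the related effect of degree bounds on Cluster Editing and Cluster Deletion. Our algorithm replaces the parts behind two-vertex separators by small gadgets, a technique familiar from $K_{3,3}$-minor-free graphs; see, for example, [13]. Our second reduction uses the known correspondence between spanning star forests and dominating sets [12].

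*Preliminaries.* As in [6], $\operatorname{co}(x,y)$ is the number of input partitions that put $x$ and $y$ together, and $\operatorname{anti}(x,y):=n-\operatorname{co}(x,y)$. We use the standard formulation as a clique partitioning problem [8]. The *weight* of a pair is $w(x,y):=2\operatorname{co}(x,y)-n$. We write $w(X)$ for the total weight of the pairs inside $X$, and $w(X,Y)$ for that of the pairs between disjoint sets $X$ and $Y$. With $w(C):=\sum_{K\in C}w(K)$, we have

$$\operatorname{dist}(C,\mathcal C)=\sum_{\{x,y\}\subseteq S}\operatorname{co}(x,y)-w(C).\tag{1}$$

Hence, the task is to maximize $w(C)$.

Let $r:=\lfloor (n-1)/2\rfloor$. The *majority graph* $G$ has vertex set $S$. Its edges are the pairs of positive weight, that is, those with $\operatorname{anti}(x,y)\le r$. A nonempty set $K$ is *solid* if $w(X,K\setminus X)>0$ for every nonempty proper subset $X$ of $K$. In particular, singletons are solid.

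**Lemma 1.** *Suppose that all input clusters have at most $s$ elements, where $s\ge2$.*

*(a) Every $v\in S$ satisfies $\sum_{u\ne v}\operatorname{co}(u,v)\le (s-1)n$ and has degree at most $2s-3$ in $G$.*

*(b) Elements $x,y$ at distance $\ell$ in $G$ satisfy $\operatorname{co}(x,y)\ge n-\ell r$.*

*(c) Solid sets are connected in $G$ and have at most $2s-2$ elements.*

*(d) Every partition of a subset of $S$ can be refined into solid sets without decreasing its weight. For fixed $s$, this takes polynomial time.*

*Proof.* In each input partition, $v$ shares its cluster with at most $s-1$ elements. Each neighbor contributes more than $n/2$ to the sum, which gives (a). Part (b) follows from the triangle inequality for $\operatorname{anti}$.

Every cut of a solid set contains a positive pair, so solid sets are connected. If $|K|\ge 2s-1$ and $v\in K$, then (a) gives
$$w(\{v\},K\setminus\{v\})\le 2(s-1)n-(|K|-1)n\le0.$$
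This proves (c). For (d), repeatedly split clusters along cuts of nonpositive weight. In a cluster of size at least $2s-1$, any single element defines such a cut. In smaller clusters, try all cuts. □

## 2. A Matching Algorithm for Small Input Clusters

Throughout this section, we assume that

$$s=3\qquad\text{or}\qquad (n,s)\in\{(4,5),(6,4)\}.\tag{2}$$

By Lemma 1, we have to find a packing of solid sets of maximum weight. If all solid sets had at most two elements, this would be a matching problem. Larger solid sets can occur, but we show that they avoid the large 3-connected parts of $G$. We treat these parts by matching and everything else by dynamic programming.

*Description of the algorithm.* The maximum degree of $G$ is at most 7, and solid sets are connected and have at most 8 elements. Thus, each element lies in a bounded number of solid sets. We first list them all.

Next, we decompose $G$ into blocks and triconnected components [9] and triangulate the components that are cycles. In polynomial time, this yields a rooted tree decomposition of $G$ with two properties:

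- Adjacent bags share at most two elements.
- For each bag $X$ with $|X|\ge4$, the graph $G$ contains a subdivision of a 3-connected graph with vertex set $X$.

A bag is *large* if it has at least 53 elements, and *small* otherwise.

For a node $\tau$ with bag $X_\tau$, let $V_\tau$ be the union of the bags in its subtree. Let $A_\tau$ be the intersection of $X_\tau$ with the parent bag, with $A_\tau=\emptyset$ at the root. Put $D_\tau:=V_\tau\setminus A_\tau$, and let $B_\tau$ be the union of all solid sets that meet $A_\tau$.

Write $\operatorname{opt}(U)$ for the maximum weight of a partition of $U$. Working bottom-up, we compute $\operatorname{opt}(V_\tau\setminus R)$ for every $R\subseteq B_\tau$. Below, $\sigma$ ranges over the children of $\tau$.

**Rule 1** (Small bag). *Consider all families of disjoint solid subsets of $V_\tau\setminus R$ that cover $X_\tau\setminus R$ and whose members all meet $X_\tau$. Maximize the weight of the family plus $\sum_\sigma\operatorname{opt}(D_\sigma\setminus(R\cup Y))$, where $Y$ is the union of the family.*

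**Rule 2** (Large bag). *For $I\subseteq A_\sigma\setminus R$, let $f_\sigma(I):=\operatorname{opt}((D_\sigma\cup I)\setminus R)$. Consider all matchings $M$ of $G[X_\tau\setminus R]$ together with pairwise disjoint sets $I_\sigma\subseteq A_\sigma\setminus R$ that contain no endpoint of an edge of $M$. Maximize the weight of $M$ plus $\sum_\sigma f_\sigma(I_\sigma)$.*

The algorithm returns the value computed at the root.

*Correctness of the algorithm.* Call $v\in S$ a *hub* if $G$ contains three paths that start in $v$, are otherwise disjoint, and end at elements of distance at least three from $v$.

**Lemma 2.** *Under assumption (2), no hub belongs to a solid set with three or more elements.*

*Proof.* Suppose that a hub $v$ lies in a solid set $K$ with $|K|\ge3$. Let $N_i$ be the set of elements at distance $i$ from $v$. Each of the three paths meets $N_1$, $N_2$, and $N_3$, so these sets have at least three elements each.

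*Case 1: $s=3$.* Summing the weights of the single-element cuts of $K$ shows that $w(K)>0$. An input partition joins at most three of the six pairs of a four-element set, so such a set has nonpositive weight. Together with Lemma 1(c), this gives $|K|=3$, say $K=\{a,b,c\}$.

Since $K$ is solid, $\operatorname{co}(a,b)+\operatorname{co}(a,c)>n$. By Lemma 1(a), $a$ therefore has at most one neighbor outside $K$. The same holds for $b$ and $c$.

All elements of $K$ are within distance two of $v$, so each of the three paths leaves $K$. Take the first leaving edge of each path. The outer endpoints of these edges are distinct, and hence so are their endpoints in $K$. We obtain edges $aa'$, $bb'$, $cc'$ with distinct $a',b',c'\notin K$.

Every input partition joins at most three of the six pairs $ab,ac,bc,aa',bb',cc'$:

- If it joins all of $K$, then $K$ is a full cluster, and the last three pairs are separated.
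- If it joins exactly one pair in $K$, say $ab$, then this cluster cannot contain both $a'$ and $b'$.
- Otherwise, it joins none of the first three pairs.

Thus, the six pairs have total weight at most zero. This contradicts the fact that $w(K)$ and the weights of the three edges are positive.

*Case 2: $(n,s)=(4,5)$.* Here $r=1$. Lemma 1(b) gives $\sum_{u\neq v}\operatorname{co}(u,v)\ge 3(3+2+1)=18$, whereas Lemma 1(a) allows only 16.

*Case 3: $(n,s)=(6,4)$.* Here $r=2$, and
$$18\le4|N_1|+2|N_2|\le\sum_{u\ne v}\operatorname{co}(u,v)\le18 .$$
Hence, $|N_1|=|N_2|=3$, and $\operatorname{co}(u,v)$ equals 4 on $N_1$, 2 on $N_2$, and 0 elsewhere. Moreover, every input cluster containing $v$ has exactly four elements. Each of the three paths contains exactly one element of $N_1$, followed by one of $N_2$. So we may write $N_1=\{x_1,x_2,x_3\}$ and $N_2=\{y_1,y_2,y_3\}$, where each $x_iy_i$ is an edge.

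For any edge $xy$ with $x\in N_1$ and $y\in N_2$, we have
$$4=\operatorname{anti}(v,y)\le\operatorname{anti}(v,x)+\operatorname{anti}(x,y)\le4 .$$
Equality implies that $w(x,y)=2$ and that every input partition separating $v$ from $x$ also separates $v$ from $y$.

Therefore, each input cluster containing $v$ contains at least two of the $x_i$. Since $\sum_i\operatorname{co}(v,x_i)=12$, it contains exactly two. This has two consequences. First, two elements of $N_1$ are together precisely when the third is separated from $v$, so $w(x_i,x_j)=-2$. Second, no element of $N_2$ is adjacent to all of $N_1$, since it would never be together with $v$.

Let $p:=|K\cap N_1|$ and $q:=|K\cap N_2|$. The weights from $v$ are $2$ on $N_1$, $-2$ on $N_2$, and $-6$ elsewhere. The cut at $v$ is positive, so $K\subseteq\{v\}\cup N_1\cup N_2$ and $q\le p-1$. As $|K|\ge 3$, we get $p\ge2$.

If $x\in K\cap N_1$ has $j$ neighbors in $K\cap N_2$, then the cut at $x$ has weight at most $2-2(p-1)+2j$. Hence, $j\ge p-1$. It follows that $q=p-1$ and that all pairs between $K\cap N_1$ and $K\cap N_2$ are edges. This excludes $p=3$. Thus, $K=\{v,x,x',y\}$ with $x,x'\in N_1$ and $y\in N_2$. But then
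$$w(\{v,x\},\{x',y\})=2-2-2+2=0,$$
so $K$ is not solid. □

**Lemma 3.** *Rules 1 and 2 compute $\operatorname{opt}(V_\tau\setminus R)$ from values stored at the children of $\tau$.*

*Proof.* The set $V_\tau$ is the disjoint union of $X_\tau$ and the sets $D_\sigma$. All neighbors of $D_\sigma$ outside $D_\sigma$ lie in $A_\sigma$. Consequently, a solid set that meets both $X_\tau$ and $V_\sigma$ meets $A_\sigma$, and is contained in $B_\sigma$.

Each value used by the rules has the form $\operatorname{opt}(V_\sigma\setminus R')$, where every element of $R'$ lies in a solid set meeting $X_\tau$. Thus, $R'\cap V_\sigma\subseteq B_\sigma$, and the value is available.

Every choice considered by either rule yields a partition of $V_\tau\setminus R$ of the stated weight, after adding singletons if necessary. Conversely, take an optimal partition of $V_\tau\setminus R$ into solid sets. Each cluster that avoids $X_\tau$ is connected and hence lies in a single $D_\sigma$. The other clusters form a family considered by Rule 1. This proves that Rule 1 is correct.

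Now let $X_\tau$ be large and let $v\in X_\tau$. At most $1+7+42=50$ elements are within distance two of $v$. So $X_\tau$ contains three elements at distance at least three from $v$. By Menger's theorem, the 3-connected graph on $X_\tau$ has paths from $v$ to these three elements that share only $v$. They extend to its subdivision in $G$, so $v$ is a hub.

By Lemma 2, every cluster that meets $X_\tau$ is therefore a singleton, an edge inside $X_\tau$, or an edge between $A_\sigma$ and $D_\sigma$ for some child $\sigma$. Let $M$ consist of the clusters of the second kind, and let $I_\sigma$ consist of the elements of $A_\sigma$ that are paired into $D_\sigma$. This choice in Rule 2 attains at least the weight of the partition. □

*Running time analysis.* It remains to evaluate the rules efficiently.

**Theorem 1.** *Consensus Clustering can be solved in time polynomial in $n$ and $m$ if all input clusters have at most three elements. Furthermore, $(n,s)$-Consensus Clustering is polynomial-time solvable for $(n,s)\in\{(3,4),(4,5),(6,4)\}$.*

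*Proof.* Taking every input partition twice reduces the case $(3,4)$ to $(6,4)$, so we may assume (2). The sets $B_\tau$ have bounded size. Hence, each node stores a bounded number of values, and Rule 1 examines a bounded number of families.

To evaluate Rule 2, we extend the weighted graph $G[X_\tau\setminus R]$ by one gadget per child $\sigma$. Put $g(I):=f_\sigma(I)-f_\sigma(\emptyset)$. If $A_\sigma\setminus R$ is empty, add nothing. If it is $\{u\}$, attach a pendant edge of weight $g(\{u\})$ to $u$. If it is $\{u,v\}$, let
$$\delta:=g(\{u,v\})-g(\{u\})-g(\{v\}),$$
and add a path from $u$ to $v$ with new inner vertices. Its edge weights are, in order,

- $g(\{u\})+\delta,\ \delta,\ g(\{v\})+\delta$, if $\delta\ge0$;
- $g(\{u\}),\ |\delta|,\ |\delta|,\ g(\{v\})$, if $\delta<0$.

In both cases, the best matching of this path that covers exactly the subset $I$ of $\{u,v\}$ has weight $g(I)+|\delta|$. Thus, the value of Rule 2 differs by a known amount from the maximum weight of a matching in the extended graph. Such a matching can be found in polynomial time [7].

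By Lemma 3, the root stores $\operatorname{opt}(S)$, and (1) gives the minimum distance. □

## 3. NP-Hardness for Input Clusters of Size Four and Five

Our reductions connect local gadgets by long paths. The input partitions must cut these paths into short pieces, in a way that fits the gadgets at both ends. We solve this problem first, for all $n\ge3$.

*Wires.* Let $L:=4n^2$. An ordering $\pi_1,\dots,\pi_n$ of $\{1,\dots,n\}$ defines a *profile* $d$ by $d(\pi_j):=\lfloor (j-1)/r\rfloor$. If $n\ne4$, then $2r<n\le3r$. In this case, the profiles are exactly the functions that take each of the values 0 and 1 exactly $r$ times and the value 2 otherwise.

**Lemma 4.** *For any profiles $d$ and $d'$, there are $r$-element sets $M_1,\dots,M_L\subseteq\{1,\dots,n\}$ with the following properties.*

*(a) The first set containing $i$ is $M_{d(i)+1}$, and the last one is $M_{L-d'(i)}$.*

*(b) Consecutive sets are disjoint. If $n=4$, then any three consecutive sets are pairwise disjoint.*

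*(c) Any $\lceil (n+1)/r\rceil$ consecutive sets cover $\{1,\dots,n\}$.*

*Proof.* Let $\pi$ and $\pi'$ be orderings that define $d$ and $d'$. At most $\binom n2$ swaps of adjacent entries turn $\pi$ into the reverse of $\pi'$. Since $4rn\ge n^2$, there is a sequence of exactly $4rn$ orderings from $\pi$ to the reverse of $\pi'$ in which consecutive orderings differ by at most one such swap. Concatenate them into a word of length $rL$. Cut this word into $L$ pieces of length $r$, and let $M_j$ be the set of letters in the $j$th piece.

Successive occurrences of a letter are $n-1$, $n$, or $n+1$ positions apart. So any $n-1$ consecutive letters are distinct, which gives $|M_j|=r$ and (b). Also, any $n+1$ consecutive letters include every letter, which gives (c). Part (a) follows from the choice of the first and last ordering. □

A *wire* with end profiles $d$ and $d'$ is a path with $L$ edges whose $j$th edge is *cut* in $C_i$ exactly if $i\in M_j$. In $C_i$, uncut edges connect the two ends to $d(i)$ and $d'(i)$ inner elements, respectively. Every other piece has at most $\lceil(n+1)/r\rceil$ elements. This bound is 4 for $n=3$, it is 5 for $n=4$, and it is 3 for $n=5$ and all $n\ge7$.

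**Theorem 2.** *Fix $n$ and $s$ such that either $s=4$ and $n\in\{5,7,8,9,\dots\}$, or $s=5$ and $n\in\{3,6\}$. Then $(n,s)$-Consensus Clustering is NP-hard and has no PTAS unless P = NP.*

*Proof.* The case $n=6$ follows from $n=3$ by duplicating the input partitions. So let $n\ne6$.

We reduce from Independent Set in a loopless cubic multigraph $H=(V,E)$ with a given perfect matching $F$. This problem is NP-hard to approximate within some constant greater than one. Indeed, this holds for Maximum 3-Dimensional Matching with exactly two occurrences of each element [5]. Regard the triples as vertices and the elements as edges, and let $F$ consist of the elements of the first coordinate class.

*Construction.* Let $\lambda:=n\bmod 2$. For each $v\in V$, create a *side* $\{a_v,b_v,c_v\}$. The elements $b_v$ and $c_v$ are its *ports*. Assign them to the two edges of $E\setminus F$ at $v$. For each edge of $E\setminus F$, join its two ports by a wire with new inner elements.

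For each edge of $F$, create a *center* $Z$ of $1+\lambda$ new elements. This center and the sides of the two endpoints form a *gadget*. We denote its sides by $\{a,b,c\}$ and $\{\bar a,\bar b,\bar c\}$.

Each row of the following table specifies the restriction of an input partition to a gadget. The symbol $Z$ stands for all elements of the center. The exponent of a port is the value of its profile for that partition. A row marked $*$ is used twice, once as written and once with the two sides exchanged.

| Group | Clusters | Use |
|---|---|---|
| 3 | $\{Z,a,b^0,c^0\},\ \{\bar a,\bar b^1,\bar c^1\}$ | $*$ |
| 3 | $\{a,Z,\bar a\},\ \{b^2\},\ \{c^2\},\ \{\bar b^2\},\ \{\bar c^2\}$ | once |
| 5 | $\{Z,a,b^0\},\ \{c^2\},\ \{\bar a,\bar b^1,\bar c^0\}$ | $*$ |
| 5 | $\{Z,a,c^0\},\ \{b^2\},\ \{\bar a,\bar b^0,\bar c^1\}$ | $*$ |
| 5 | $\{a,Z,\bar a\},\ \{b^1,c^1\},\ \{\bar b^1,\bar c^1\}$ | once |
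| 8 | $\{Z,a,b^1\},\ \{c^1\},\ \{\bar a,\bar b^1,\bar c^0\}$ | $*$ |
| 8 | $\{Z,a,c^1\},\ \{b^1\},\ \{\bar a,\bar b^0,\bar c^1\}$ | $*$ |
| 8 | $\{Z,a,b^0,c^0\},\ \{\bar a,\bar b^0,\bar c^0\}$ | $*$ |
| 8 | $\{a,Z,\bar a\},\ \{b^2\},\ \{c^2\},\ \{\bar b^2\},\ \{\bar c^2\}$ | twice |
| + | $\{a,b^0,c^0\},\ \{Z\},\ \{\bar a,\bar b^0,\bar c^0\}$ | once |
| + | $\{a,Z,\bar a\},\ \{b^1\},\ \{c^1\},\ \{\bar b^1\},\ \{\bar c^1\}$ | once |

For $n=3$, use group 3. For $n=5+2j$ or $n=8+2j$ with $j\ge 0$, use group 5 or group 8, respectively, followed by $j$ copies of group +.

Each port then has $r$ exponents equal to 0 and $r$ exponents equal to 1, and its other exponents are 2. So the exponents form profiles, and Lemma 4 supplies the wires. Let $C_i$ be the finest partition that joins the clusters of its row in every gadget and the endpoints of all wire edges not cut in $C_i$.

The size of a cluster from the table is the number of its gadget elements plus the sum of its exponents. This is at most 5 for $n=3$ and at most 4 otherwise. The remaining clusters are pieces of wires and obey the same bounds.

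*Weights.* From now on, we divide all weights by $n-2r\in\{1,2\}$. Thus, a pair with $\operatorname{co}=n-r$ has weight 1, and a pair with $\operatorname{co}\le r$ has weight at most $-1$. We claim the following, for both sides of every gadget.

(W1) The wire edges and the pairs $ab$, $ac$, and $az$ with $z\in Z$ have weight 1.

(W2) The pair $bc$ has weight $\lambda$, and the center has weight $\zeta:=\lambda n$.

(W3) All other pairs of elements of $S$ have weight at most $-1$.

The elements of $Z$ are always together. For the other pairs inside a gadget, the groups contribute the following values of $\operatorname{co}$.

| Group | Contribution to $r$ | $ab,\ ac,\ az$ | $bc$ | $a\bar a$ | $bz,\ cz$ |
|---|---|---|---|---|---|
| 3 | 1 | 2 | 2 | 1 | 1 |
| 5 | 2 | 3 | 3 | 1 | 1 |
| 8 | 3 | 5 | 4 | 2 | 2 |
| + | 1 | 1 | 1 | 1 | 0 |

A port is never together with an element of another side. This proves the claims inside gadgets. It also shows that two elements of a wire are together exactly if no wire edge between them is cut. Hence, wire edges have $\operatorname{co}=n-r$. By Lemma 4(b), the other pairs on a wire have $\operatorname{co}\le n-2r\le r$.

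Elements of different gadgets are never together. Finally, suppose that an inner element $x$ of a wire is together with an element outside that wire. Ports with exponent 2 stand alone in the table. So $x$ is adjacent to a port, and this port has exponent 1 in the partition in question. There are only $r$ such partitions. This completes the proof of (W1)–(W3).

*Solid sets.* Let $K$ be solid with $|K|\ge2$. We show that $K$ is a wire edge, a subset of a side, or a subset of $Z\cup\{a,\bar a\}$ for some gadget.

Suppose first that $K$ contains a wire edge $e$. Since $|K|\le8$, it does not contain the whole wire. Walk from $e$ toward a missing element of the wire. Let $X$ be the maximal run of elements of $K$ in this direction, starting at the corresponding endpoint of $e$. Then $X$ consists of inner elements, and $e$ is the only pair of nonnegative weight between $X$ and $K\setminus X$. If $|K|\ge3$, this cut contains a further pair and has weight at most zero. So $K=e$.

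Otherwise, $K$ lies in one gadget by connectivity. If it avoids $Z$, it lies in one side. Suppose that it meets $Z$ and that $X:=K\cap\{b,c\}$ is nonempty. Each element of $X$ has weight 1 toward $a$ and weight at most $-1$ toward every other element of $K\setminus X$. There is at least one such other element, namely one in $Z$. Hence, $w(X,K\setminus X)\le0$, a contradiction. The same argument applies to $\bar b$ and $\bar c$.

*From partitions to independent sets.* Put
$$W:=\zeta|F|+\lambda|V|+(L/2+1)\,|E\setminus F| .$$
From any partition $C$, we compute an independent set of size at least $w(C)-W$. By Lemma 1(d), we may assume that all clusters of $C$ are solid.

Call $v\in V$ *attached* if $a_v$ shares its cluster with an element of a center. Call a port *busy* if its cluster is a wire edge, and *free* otherwise. We distribute $w(C)$ among the centers, sides, and wires as follows.

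1. The score of a center $Z$ is the weight of the clusters meeting $Z$, minus $\lambda$ for each attached vertex of its gadget. With zero or one attached vertex, these clusters weigh at most $\zeta$ or $\zeta+1+\lambda$, respectively. With two, they weigh at most $\zeta+2(1+\lambda)-1$ if $a$ and $\bar a$ are together; otherwise $\lambda=1$ and they weigh 2. So the score is at most $\zeta+1$, and at most $\zeta$ if no vertex is attached.

2. The score of the side of $v$ is the weight of the clusters inside it, minus the number of its free ports, plus $\lambda$ if $v$ is attached. With zero, one, or two free ports, the score is at most $0,0,\lambda$ for unattached $v$, and at most $\lambda,\lambda-1,2\lambda-2$ for attached $v$. So it is at most $\lambda$, and at most $\lambda-1$ if $v$ is attached and has a free port.

3. The score of a wire is the number of its edges that are clusters, plus the number $j$ of its free ports. This is at most $\lfloor(L+1-j)/2\rfloor+j$. Since $L$ is even, the score is at most $L/2+1$, and at most $L/2$ if both ports are busy.

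The scores sum to $w(C)$. Let $q_1$ count the gadgets with an attached vertex, $q_2$ the attached vertices with a free port, and $q_3$ the wires with two busy ports. Then
$$w(C)\le W+q_1-q_2-q_3 .$$

Select one attached vertex from each of the $q_1$ gadgets. Discard the selected vertices that have a free port. Then, for each wire that still joins two selected vertices, discard one of them. Such a wire has two busy ports. What remains is an independent set of size at least $q_1-q_2-q_3\ge w(C)-W$.

*From independent sets to partitions.* Let $I$ be independent. For $v\in I$, form the cluster $Z\cup\{a_v\}$, where $Z$ is the center of its gadget. Make every other center a cluster, and make the side of every $v\notin I$ a cluster. The remaining elements of each wire form a path with $L$ or $L-1$ elements. Partition it into a maximum matching and at most one singleton.

Every side now has score $\lambda$, and every wire has score $L/2+1$. Exactly $|I|$ centers have score $\zeta+1$, and the others have score $\zeta$. The partition therefore has weight $W+|I|$.

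Consequently, the maximum weight is $W+\alpha(H)$, where $\alpha(H)$ is the independence number. By (1), this proves NP-hardness.

Moreover, a partition whose distance exceeds the minimum by $\Delta$ yields an independent set of size at least $\alpha(H)-\Delta$. The minimum distance is at most that of the partition into singletons, which is at most $nm(s-1)/2=O(|V|)$ for fixed $n$. Since $\alpha(H)\ge|V|/4$, a PTAS would give a PTAS for the source problem. □

For even $n\ge8$, the centers are singletons. Clusters of size four then occur only in the six partitions from the starred rows of group 8. This gives a second limit on extending Theorem 1.

**Corollary 1.** *For every fixed even $n\ge8$, $(n,4)$-Consensus Clustering remains NP-hard if all but six input partitions have only clusters of size at most three.*

## 4. Hardness for Four Input Partitions

For $n=4$, Lemma 1(b) shows that elements at distance two in $G$ never have negative weight. Property (W3) is therefore impossible. We instead use pairs of weight zero to encode Dominating Set.

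Given a cubic graph $H=(V,E)$, replace each edge by a wire with $L=64$ edges, and call the resulting graph $H'$. At every vertex of $V$, give the three incident wires the profiles of the orderings
$$(1,4,2,3),\qquad(2,4,3,1),\qquad(3,4,1,2).$$
Since $r=1$, each edge of $H'$ is cut in exactly one partition. We call its index the *color* of the edge. Let $S:=V(H')$, and let $C_i$ consist of the connected components that remain after deleting the edges of color $i$.

For $i\in\{1,2,3\}$, the cluster of a vertex of $V$ has $1+0+2+3=6$ elements. For $i=4$, it has four elements. All other clusters have at most five elements by Lemma 4(c).

**Theorem 3.** *$(4,6)$-Consensus Clustering is NP-hard and has no PTAS unless P = NP.*

*Proof.* Every path of $H'$ with at most three edges has pairwise distinct colors. Inside a wire, this is Lemma 4(b). A path with a vertex of $V$ in its interior has two distinct colors from $\{1,2,3\}$ at that vertex, and a third edge has color 4.

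Input clusters are connected and have at most six elements, while $H'$ has girth at least 192. So two elements that are ever together have a unique connecting path with at most five edges. They are together in $C_i$ exactly if this path avoids color $i$. It follows that pairs at distance one have weight 2, pairs at distance two have weight 0, and all other pairs have weight at most $-2$. In particular, $G=H'$.

By Lemma 1(c), a solid set has at most ten elements and induces a tree. Suppose that this tree contains a path $x,y,y',x'$. The cut defined by the edge $yy'$ has only one positive pair and contains the pair $xx'$. Its weight is at most zero, a contradiction. Thus, all solid sets induce stars, where a singleton counts as a star.

A star with $q$ elements has weight $2(q-1)$. Hence, a partition $C$ into stars has weight $2(m-|C|)$. The centers of these stars dominate $H'$. Conversely, every dominating set $D$ gives a partition into $|D|$ stars. The maximum weight is therefore $2(m-\gamma(H'))$, where $\gamma$ denotes the domination number.

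It is a standard fact that replacing an edge $uv$ by a path $u,x,y,z,v$ increases $\gamma$ by exactly one. We recall the argument because we need it constructively. To a dominating set of the old graph, add $z$ if it contains $u$, add $x$ if it contains $v$ but not $u$, and add $y$ otherwise.

Conversely, a dominating set of the new graph contains at least one of $x,y,z$. If it contains two or more, replace them by $u$. If it contains exactly one, delete that element. The result dominates the old graph: if the deleted element is $x$, then $v$ is in the set in order to dominate $z$; the case of $z$ is symmetric; and $y$ dominates no old vertex.

Each wire has $63=3\cdot21$ inner elements, so $\gamma(H')=\gamma(H)+21|E|$. Dominating Set is NP-hard and APX-complete in cubic graphs [1], and NP-hardness follows.

By Lemma 1(d) and the transformations above, a partition whose distance exceeds the minimum by $\Delta$ yields, in polynomial time, a dominating set of $H$ of size at most $\gamma(H)+\Delta/2$. The minimum distance is at most $10m=O(|V|)$, and $\gamma(H)\ge|V|/4$. Hence, a PTAS would imply P = NP. □

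## 5. Conclusion

Theorems 1–3, together with the trivial case $n\le2$, determine the complexity of Consensus Clustering for every number of input partitions and every bound on the input cluster size.

Several questions remain. How few partitions with clusters of size four suffice for hardness when all other input clusters have size at most three? Corollary 1 shows that six are enough. The inapproximability factor in Theorem 2 tends to one as $n$ grows; is there a factor that works for all hard values of $n$? Finally, our dynamic program has large constants, and a practical algorithm for clusters of size three would be useful.
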